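\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tl}{\operatorname{tl}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\fw}[1]{\overrightarrow{#1}}
\newcommand{\bw}[1]{\overleftarrow{#1}}

\begin{document}

\title{Separation theorems for Chain Event Graphs\\ with cycles and cohort counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\bf Abstract: }Thwaites and Smith showed that two position variables of an uncoloured Chain Event Graph (CEG) are independent exactly when a cut-vertex lies between them. Their theorem concerns two positions, one individual and an acyclic graph. We extend it in all three respects. For one individual on an uncoloured CEG which may contain cycles, we give a necessary and sufficient topological condition for the histories on any two sets of edges to be independent given the history on a third. Our main result treats the edge counts of a cohort. Suppose that no conditioning edge lies on a directed cycle, as is always the case in an acyclic CEG. Then two sets of counts are independent given a third, for all cohort sizes, if and only if each pair of their edges is separated by a single vertex in a graph built from two copies of the CEG. When either criterion fails, almost every distribution exhibits the dependence.
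\end{quotation}

\section{Introduction}

For a Bayesian Network (BN), d-separation~\cite{VP} settles every query of the form $A\amalg B\mid Z$. The three sets of variables are arbitrary, the test uses only the graph, and a statement which fails the test is false for almost every choice of probabilities~\cite{Meek}. One would like the same for other graphical models.

Chain Event Graphs (CEGs)~\cite{SA} describe asymmetric processes by the routes which an individual can take from a root to a sink. For uncoloured, or \emph{simple}, acyclic CEGs, Thwaites and Smith~\cite[Theorem~2]{TS} proved the following. If $w_1,w_2$ are distinct positions and $w_2$ does not precede $w_1$, then the variables $X(w_1),X(w_2)$ recording what happens at these positions are independent under all compatible distributions if and only if some cut-vertex $w$ satisfies $w_1\prec w\preceq w_2$. Later work on acyclic models has dealt with colouring, through ancestral constructions~\cite{Wilk} and through families of context graphs~\cite{DS}. For dynamic CEGs~\cite{Barclay}, in which positions can be revisited, cuts and fine cuts give sufficient conditions for independence~\cite{CS,ShS}.

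All of this work is about the variables of one individual. Often, however, an analyst sees only how many members of a cohort used certain edges. Conditioning on such totals is a different operation, because it does not reveal which individual contributed to which total. It is known that counts inherit a Markov property across a fully observed separator. This was shown for decomposable models in~\cite{Sund,DL}, underlies collective graphical models~\cite{SD,LSD}, and has a counterpart for loop soups~\cite{Werner,LeJan}. We know of no necessary and sufficient graphical condition for an arbitrary set of observed edge counts, even on an acyclic graph.

This paper gives two separation theorems for simple CEGs, each of which contains the theorem of~\cite{TS}. Theorem~1 is for one individual. It allows cycles, arbitrary sets of edges, and any observed history on a further set of edges. Theorem~2, the main result, is for cohorts, and is new even when there are no cycles. It shows that a single vertex still decides the question, provided that we look for it in a \emph{reflected} graph.

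Several of our tools are borrowed. Reversing direction at observed parts of a graph recalls the Bayes-ball algorithm~\cite{Shachter}. Menger's theorem is applied to two opposed copies of a graph in the theory of trek separation~\cite{STD}. The connection between determinants and disjoint paths goes back to~\cite{Lind}, and to~\cite{Fomin} for graphs with cycles. Gaussian limits of count models are studied in~\cite{LSD}.

Section~2 sets up the model around a small example. Section~3 states the theorems and their consequences, and Section~4 describes what remains open. Proofs are collected in the appendix.

\section{Chain Event Graphs}

\subsection{Simple CEGs with cycles}

\begin{ex}
A hospital receives routine and urgent referrals. A routine patient may be cleared at once, and an urgent patient may be listed for surgery at once. Everybody else attends a clinic, where each appointment ends in recall, clearance or listing. The possible transitions are as follows.
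\begin{center}\rm
\begin{tabular}{ll@{\qquad}ll}
$a_1:w_0\to w_1$ & routine & $a_2:w_0\to w_2$ & urgent\\
$e:w_1\to w_4$ & cleared at once & $f:w_2\to w_5$ & listed at once\\
$c_1:w_1\to w_3$ & to clinic & $c_2:w_2\to w_3$ & to clinic\\
$g_1:w_3\to w_4$ & cleared & $g_2:w_3\to w_5$ & listed\\
$b_1:w_4\to w_\infty$ & discharge & $b_2:w_5\to w_\infty$ & surgery\\
$\ell:w_3\to w_3$ & recalled
\end{tabular}
\end{center}
\end{ex}

\begin{defn}
{\bf Simple CEG.} A simple CEG (sCEG) is a finite directed graph $\C=(V,E)$ with a root $w_0$ and a sink $w_\infty\ne w_0$. No edge leaves $w_\infty$, and every vertex lies on a \emph{route}, that is, a directed walk from $w_0$ to $w_\infty$. Multiple edges, loops and directed cycles are allowed. The vertices other than $w_\infty$ are called \emph{positions}.
\end{defn}

The sCEGs of~\cite{TS} are the acyclic ones. An edge $g$ runs from its tail $\tl(g)$ to its head $\hd(g)$. Walks and paths are directed and may have length zero. A path repeats no vertex, and a walk is said to pass through its two ends as well as its inner vertices.

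\subsection{Probabilities on sCEGs}

A \emph{compatible distribution} gives each edge $g$ a probability $\pi_g>0$, with sum one over the edges leaving each position. The weight $\pi(\mu)$ of a walk $\mu$ is the product of the probabilities along it, and the probability of a route is its weight. An individual thus follows an absorbing Markov chain, and the length of the route has a geometrically decaying tail. \emph{Almost every} distribution refers to Lebesgue measure on the product of the open simplices at the positions.

For a subgraph $H$, let $G_H(u,v)$ be the total weight of the walks in $H$ from $u$ to $v$. This is finite, and is a rational function of $\pi$.

\begin{lem}
If $H$ contains vertex-disjoint paths from $u_i$ to $v_i$, $i=1,\dots,k$, then the matrix $(G_H(u_i,v_j))_{i,j}$ is non-singular for almost every compatible distribution.
\end{lem}

This is a version of a standard fact~\cite{Lind,Fomin}. A short proof is in the appendix.

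\subsection{Random variables on sCEGs}

\begin{defn}
{\bf Records and counts.} Let $A\subseteq E$. The \emph{record} $X(A)$ of an individual is the sequence obtained from their route by deleting all edges outside $A$. For a cohort of $N$ independent individuals with the same distribution, the \emph{count} $Y_N(g)$ is the total number of traversals of $g$, and $Y_N(A)=(Y_N(g))_{g\in A}$. We write $Y$ for $Y_1$.
\end{defn}

In an acyclic sCEG, $X(A)$ and $Y(A)$ determine each other. If moreover $A$ is the set of edges leaving $w$, both are equivalent to the position variable $X(w)$ of~\cite{TS}. So statements about sets of edges include statements about sets of positions.

\subsection{Conditioning on edges}

Let $Z$ be a set of observed edges, and let $\C-Z$ be the graph with these edges deleted. Call $w_0$ and the heads of the edges of $Z$ the \emph{entries}. Call $w_\infty$ and the tails of the edges of $Z$ the \emph{exits}. Each unobserved stretch of a route runs in $\C-Z$ from an entry to an exit.

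\begin{defn}
{\bf Legs.} Let $z=(d_1,\dots,d_k)$ be a possible value of $X(Z)$. Put $s_0=w_0$ and $t_k=w_\infty$, and for $1\le i\le k$ put $t_{i-1}=\tl(d_i)$ and $s_i=\hd(d_i)$. The \emph{legs} of $z$ are the graphs $L_0,\dots,L_k$, where $L_i$ is the union of the walks in $\C-Z$ from $s_i$ to $t_i$.
\end{defn}

The routes with record $z$ are exactly the concatenations $\mu_0d_1\mu_1\cdots d_k\mu_k$ in which each $\mu_i$ is a walk in $L_i$ from $s_i$ to $t_i$. Given $X(Z)=z$, the walks $\mu_i$ are therefore independent, with probabilities proportional to their weights. Conditioning on counts gives no such decomposition.

\bigskip
\noindent{\bf Example 1 continued.} {\it Let $Z=\{a_1,a_2,b_1,b_2\}$. For one patient, the type of referral rules out either $e$ or $f$, so $Y(e)\amalg Y(f)\mid Y(Z)$.

Now take two patients, and suppose that each edge of $Z$ has count one. Let $q$ be the probability that a clinic patient is eventually cleared. There are two ways to match the referrals with the outcomes, so the conditional generating function of $(Y_2(e),Y_2(f))$ is proportional to
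$$\bigl(\pi_ex+\pi_{c_1}q\bigr)\bigl(\pi_fy+\pi_{c_2}(1-q)\bigr)+\pi_{c_1}\pi_{c_2}\,q(1-q).$$
The odds ratio of these two counts is $2$ for every compatible distribution. An independence which holds for each patient has failed for the cohort.}

\section{Separation theorems for simple CEGs}

Throughout this section $A$, $B$ and $Z$ are disjoint sets of edges of an sCEG $\C$.

\subsection{Records of one individual}

When there are cycles, an individual may pass a cut-vertex and then return to an earlier part of the graph. The second condition below deals with this.

\begin{defn}
{\bf Cutting in a leg.} Let $L$ be a leg from $s$ to $t$ which contains the edges $e$ and $f$. A vertex $w$ \emph{cuts $e$ from $f$} in $L$ if
\begin{enumerate}
\item[(i)] every walk in $L$ from $\{s,\hd(e)\}$ to $\{\tl(f),t\}$ passes through $w$, and
\item[(ii)] $L$ contains no walk from $\hd(f)$ to $\tl(e)$.
\end{enumerate}
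\end{defn}

\begin{thm}
Let $z$ be a possible value of $X(Z)$. Suppose that whenever a leg of $z$ contains edges $e\in A$ and $f\in B$, some vertex cuts one of them from the other in that leg. Then
$$X(A)\amalg X(B)\mid (X(Z)=z)$$
for every compatible distribution. Otherwise this statement is false for almost every compatible distribution.
\end{thm}

The proof is in the appendix. Every entry and exit joined by a walk in $\C-Z$ are the ends of a leg of some $z$. So the query $X(A)\amalg X(B)\mid X(Z)$ requires at most $(|Z|+1)^2$ legs to be inspected, although $X(Z)$ may have infinitely many values.

To recover~\cite[Theorem~2]{TS}, let $\C$ be acyclic and $Z=\emptyset$, so that the only leg is $\C$. Let $A$ and $B$ consist of the edges leaving $w_1$ and $w_2$, where $w_2\not\prec w_1$. A vertex $w$ cuts $e\in A$ from $f\in B$ exactly when it lies on every route and $w_1\prec w\preceq w_2$. No vertex cuts $f$ from $e$, since that would give $w_2\prec w_1$.

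In Example~1 with $Z=\{c_1,c_2\}$, the only leg containing $\ell$ runs from $w_3$ to $w_\infty$, and there $w_3$ cuts $\ell$ from $g_1$ and from $g_2$. So among those who attend the clinic, the number of recalls is independent of the clinic's decision.

\subsection{The reflected graph}

When totals are fixed, sending one more individual to an exit means that somebody else does not arrive there. That person came from some entry, and must now go elsewhere. A disturbance can therefore travel both forwards and backwards, turning at exits and entries.

\begin{defn}
{\bf Reflected graph.} The directed graph $\mathcal R_Z$ has two vertices $\fw w$ and $\bw w$ for each $w\in V$. Its edges are
\begin{enumerate}
\item $\fw u\to\fw v$ and $\bw v\to\bw u$, for each edge of $\C-Z$ from $u$ to $v$;
\item $\fw t\to\bw t$, for each exit $t$;
\item $\bw s\to\fw s$, for each entry $s$.
\end{enumerate}
\end{defn}

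\begin{defn}
{\bf Separation.} Distinct edges $e,f\notin Z$ are \emph{separated by $Z$} if some vertex of $\mathcal R_Z$ lies on every path from
$$S(e)=\{\fw{\hd(e)},\ \bw{\tl(e)}\}\qquad\text{to}\qquad T(f)=\{\fw{\tl(f)},\ \bw{\hd(f)}\}.$$
This includes the case where there is no such path.
\end{defn}

Reversing all edges and exchanging each $\fw w$ with $\bw w$ maps $\mathcal R_Z$ to itself. It turns paths from $S(e)$ to $T(f)$ into paths from $S(f)$ to $T(e)$, so separation is symmetric. Menger's theorem~\cite{Menger} says that two sets of vertices in a directed graph are joined by two vertex-disjoint paths if and only if no single vertex lies on all paths from the first set to the second. So $e$ and $f$ fail to be separated exactly when two disjoint paths run from $S(e)$ to $T(f)$.

Let $\kappa(e,f\mid Z)$ denote the partial covariance of $Y(e)$ and $Y(f)$ for one individual, that is, the covariance of their residuals after linear regression on $Y(Z)$. The next lemma, proved in the appendix, relates it to cohorts.

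\begin{lem}
Fix a compatible distribution. If $Y_N(e)\amalg Y_N(f)\mid Y_N(Z)$ for infinitely many $N$, then $\kappa(e,f\mid Z)=0$.
\end{lem}

\subsection{Theorem and corollaries}

\begin{thm}
\begin{enumerate}
\item[(i)] Suppose that no edge of $Z$ lies on a directed cycle. If every $e\in A$ and $f\in B$ are separated by $Z$, then
$$Y_N(A)\amalg Y_N(B)\mid Y_N(Z)$$
for every $N$ and every compatible distribution.
\item[(ii)] Let $Z$ be arbitrary, and suppose that some $e\in A$ and $f\in B$ are not separated by $Z$. Then there is an $N_0$ such that, for almost every compatible distribution, $\kappa(e,f\mid Z)\ne0$ and the displayed statement is false for every $N\ge N_0$.
\end{enumerate}
\end{thm}

The proof is in the appendix, as are those of the two corollaries. In the setting of~\cite{TS} the theorem answers every query.

\begin{cor}
In an acyclic sCEG, $Y_N(A)\amalg Y_N(B)\mid Y_N(Z)$ holds for all $N$ and all compatible distributions if and only if every $e\in A$ and $f\in B$ are separated by $Z$. This can be decided in time $O(|A|\,|B|\,|E|)$.
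\end{cor}

When $Z=\emptyset$ the cohort size is immaterial, since the generating function of $Y_N$ is the $N$th power of that of $Y$. The question answered in~\cite[Theorem~2]{TS} is thus the case of Corollary~1 in which $Z$ is empty and $A,B$ each consist of the edges leaving one position.

Counts also share two properties with Gaussian vectors: independence is decided by pairs, and by second moments.

\begin{cor}
Suppose that no edge of $Z$ lies on a directed cycle. The following statements, each required for all compatible distributions, are equivalent:
\begin{enumerate}
\item[(a)] $Y_N(A)\amalg Y_N(B)\mid Y_N(Z)$ for all $N$;
\item[(b)] $Y_N(e)\amalg Y_N(f)\mid Y_N(Z)$ for all $N$ and all $e\in A$, $f\in B$;
\item[(c)] $\kappa(e,f\mid Z)=0$ for all $e\in A$, $f\in B$.
\end{enumerate}
\end{cor}

\noindent{\bf Example 1 continued.} {\it Here $S(e)=\{\fw{w_4},\bw{w_1}\}$ and $T(f)=\{\fw{w_2},\bw{w_5}\}$. If $Z=\{a_1,a_2\}$, every path between these sets passes through $\fw{w_\infty}$. If $Z=\{b_1,b_2\}$, every such path passes through $\fw{w_0}$. So in any cohort the counts of $e$ and $f$ are independent given the referral totals, and also given the outcome totals. When both sets of totals are observed, there are two disjoint paths
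$$\fw{w_4},\ \bw{w_4},\ \bw{w_3},\ \bw{w_2},\ \fw{w_2}\qquad\text{and}\qquad \bw{w_1},\ \fw{w_1},\ \fw{w_3},\ \fw{w_5},\ \bw{w_5}.$$
These account for the dependence found in Section~2.4.}

\bigskip
The number $N_0$ in Theorem~2 has to depend on the graph.

\begin{ex}
For $k\ge2$ and $i$ modulo $k$, take edges $w_0\to u_i$ and $v_i\to w_\infty$, which form $Z$, and edges $u_i\to v_i$ and $u_i\to v_{i+1}$. Let $e$ be $u_1\to v_1$ and $f$ be $u_2\to v_2$. If $N<k$, some $u_i$ is seen to be unused. The remaining unobserved edges form a forest, so $Y_N(Z)$ determines all counts and independence holds trivially. If $N=k$ and all observed counts equal one, then $Y_N(e)=Y_N(f)$, and this common value can be $0$ or $1$.
\end{ex}

The hypothesis on $Z$ in Theorem~2(i) cannot be dropped.

\begin{ex}
Take edges from each of $w_0,u$ to each of $p_1,p_2$, and from each of $q_1,q_2$ to each of $v,w_\infty$. Add edges $p_1\to q_1$, $p_2\to q_2$ and $v\to u$, which form $Z$. Let $e$ be $w_0\to p_1$ and $f$ be $q_1\to w_\infty$. These lie in different components of $\C-Z$, so they are separated. But exactly two routes use each edge of $Z$ once. One contains $e$ and not $f$, and the other contains $f$ and not $e$.
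\end{ex}

\section{Discussion}

The cut-vertex criterion of~\cite{TS} extends to recurrent processes, to arbitrary sets of edges and to aggregated data. For one individual the vertex is to be found in a leg, and for a cohort it is to be found in the reflected graph. Example~1 shows that the distinction matters: an independence elicited about individuals may be false for their totals, even in a cohort of two.

Three questions are left open. First, colouring restricts the set of compatible distributions, so our sufficient conditions hold for every coloured CEG, but we have proved necessity only in the uncoloured case. Second, when an observed edge lies on a cycle, Theorem~1 still settles all queries about records, but for counts we have only the necessary condition in Theorem~2(ii). The extra dependence in Example~3 arises because the unobserved stretches must join up into routes without leaving closed loops. Third, our proof gives no explicit bound for $N_0$. By Example~2, any bound must grow at least linearly with the size of the graph.

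\section*{Appendix: Proofs}

\noindent{\bf Proof of Lemma~1:}

\smallskip\noindent
The determinant is rational in $\pi$, so it is enough to find one compatible distribution at which it is non-zero. Consider non-negative edge weights $\theta$ with $\sum_g\theta_g<1$. All sums over walks then converge and are continuous in $\theta$. If $\theta$ is positive on the $k$ paths and zero elsewhere, the matrix is diagonal with positive diagonal. Hence it is non-singular for some strictly positive $\theta$.

Let $\beta(w)$ be the total $\theta$-weight of the walks in $\C$ from $w$ to $w_\infty$. Then $\pi_g=\theta_g\,\beta(\hd(g))/\beta(\tl(g))$ is a compatible distribution. Passing from $\theta$ to $\pi$ multiplies $G_H(u,v)$ by $\beta(v)/\beta(u)$, which preserves non-singularity. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~1:}

\smallskip\noindent
{\bf 1. Sufficiency.} Consider a leg $L$ from $s$ to $t$, and its random walk $\mu$. Fix a path in $L$ from $s$ to $t$, and list along it the vertices which lie on every walk in $L$ from $s$ to $t$. The list begins with $s$ and ends with $t$. Group its members by the strongly connected component of $L$ to which they belong. The groups are intervals of the list, and no member of a group can reach a member of an earlier group.

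For a group with first member $a$ and last member $b$, mark on $\mu$ the first visit to $a$ and the last visit to $b$. Every visit to a member $w$ of the group lies between these marks, inclusively. Indeed, if $w$ were visited before $a$, we could follow $\mu$ to $w$ and the fixed path from $w$ to $t$, and so avoid $a$. The argument for $b$ is symmetric.

The marks divide $\mu$ into pieces of two kinds. An \emph{inner} piece is any walk from $a$ to $b$. A \emph{connecting} piece is any walk from $b$ to the first member $a'$ of the next group which visits $b$ and $a'$ once each. Since later groups cannot reach earlier ones, any choice of pieces concatenates to a walk with exactly these marks. Weights multiply, so the pieces are independent.

Suppose that $w$ cuts $e$ from $f$. By condition~(i) of Definition~4, $w$ belongs to some group, each traversal of $e$ is followed by a visit to $w$, and each traversal of $f$ is preceded by one. So $e$ can occur only before the second mark of this group, and $f$ only after the first. The inner piece of the group stays in one strongly connected component, and by condition~(ii) this component does not contain both $e$ and $f$. Hence there is no piece in which $e$ is possible and $f$ is also possible.

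Under the hypothesis of the theorem, each piece of each leg therefore either never contains an edge of $A$ or never contains an edge of $B$. Given $X(Z)=z$, the records $X(A)$ and $X(B)$ are functions of disjoint families of independent pieces, and so are independent.

\medskip\noindent
{\bf 2. Necessity.} Suppose that a leg $L$ of $z$ contains $e\in A$ and $f\in B$, and that no vertex cuts either from the other. It is enough to show that $Y(e)$ and $Y(f)$ are dependent given $X(Z)=z$. Their conditional generating function is proportional to $\prod_i\phi_i(x,y)$, where $\phi_i$ is the total weight of the walks in $L_i$ from $s_i$ to $t_i$ after $\pi_e,\pi_f$ are replaced by $x\pi_e,y\pi_f$. Write $G$ for $G_H$ with $H=\C-(Z\cup\{e,f\})$.

\smallskip
(a) Suppose that $e$ and $f$ lie on a common closed walk of $\C-Z$. Then each leg contains both edges or neither, and $\phi_i$ is constant in the second case. Put $\Delta=\operatorname{diag}(x\pi_e,y\pi_f)$ and $J=(G(\hd(g),\tl(g')))_{g,g'\in\{e,f\}}$. The off-diagonal entries of $J$ are positive. For a leg containing both edges,
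$$\phi_i(x,y)=G(s_i,t_i)+\alpha_i^{T}\sum_{j\ge0}(\Delta J)^j\Delta\,\beta_i,$$
where $\alpha_i=(G(s_i,\tl(g)))_g$ and $\beta_i=(G(\hd(g),t_i))_g$ are non-negative and non-zero.

For $x,y>0$ the matrix $\Delta J$ is irreducible. So the generating function is finite exactly when the spectral radius $\rho(x,y)$ of $\Delta J$ is less than one. This radius is strictly increasing in each variable and homogeneous of degree one. Choose $c$ with $\rho(c,c)=1$. The generating function is finite at $(c,c/2)$ and $(c/2,c)$, and infinite at $(c,c)$. This is impossible for independent variables.

\smallskip
(b) Otherwise we may assume, by symmetry, that $\C-Z$ has no walk from $\hd(f)$ to $\tl(e)$. For $0<x,y<1$ put
$$\xi=\frac{x\pi_e}{1-x\pi_eG(\hd(e),\tl(e))},\qquad \eta=\frac{y\pi_f}{1-y\pi_fG(\hd(f),\tl(f))}.$$
On any walk in $\C-Z$, all traversals of $e$ precede all traversals of $f$. So a leg from $s$ to $t$ contributes the factor
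\begin{align*}
\phi={}&G(s,t)+\xi\,G(s,\tl(e))\,G(\hd(e),t)+\eta\,G(s,\tl(f))\,G(\hd(f),t)\\
&+\xi\eta\,G(s,\tl(e))\,G(\hd(e),\tl(f))\,G(\hd(f),t).
\end{align*}
The $2\times2$ array of coefficients of this polynomial has determinant
$$G(s,\tl(e))\,G(\hd(f),t)\,\bigl[G(s,t)\,G(\hd(e),\tl(f))-G(s,\tl(f))\,G(\hd(e),t)\bigr].$$

Consider the leg $L$. The first two factors are positive, because $L$ contains $e$ and $f$, and $f$ cannot precede $e$. Condition~(ii) of Definition~4 holds, so condition~(i) fails for every vertex. By Menger's theorem, $L$ has two disjoint paths from $\{s,\hd(e)\}$ to $\{\tl(f),t\}$. Neither path enters $\hd(e)$ or leaves $\tl(f)$, so both lie in $H$. By Lemma~1 the bracket is non-zero for almost every distribution.

For such a distribution, the factor contributed by $L$ is an irreducible polynomial involving both $\xi$ and $\eta$. Independence would make $\prod_i\phi_i$ the product of a polynomial in $\xi$ and a polynomial in $\eta$, contradicting unique factorisation. \hfill$\square$

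\bigskip
\noindent{\bf Proof of Lemma~2:}

\smallskip\noindent
We use the lattice local limit theorem~\cite[Section~22]{BR} in the following form. Consider an integer random vector with moments of all orders, with mean $m$, and with $a$ as a possible value. Let $\mathbb L$ be the lattice generated by the differences of its possible values, and let $k$ be the rank of $\mathbb L$. Let $\varphi$ be the density, on the span of $\mathbb L$, of the centred Gaussian vector with the same covariance matrix. If $p_N$ is the mass function of a sum of $N$ independent copies, then for some constant $c>0$,
$$\sup_{y\in Na+\mathbb L}\Bigl|N^{k/2}p_N(y)-c\,\varphi\bigl((y-Nm)/\sqrt N\bigr)\Bigr|\longrightarrow0 .$$

Apply this to $(Y(Z),Y(e),Y(f))$. Let $W$ be the subspace of the span of $\mathbb L$ on which the $Z$-coordinates vanish. It is a rational subspace, so it is spanned by $W\cap\mathbb L$. Fix $(0,\alpha,\beta)\in W$. Choose $y_N\in Na+\mathbb L$ at bounded distance from $Nm$, and $(0,\alpha_N,\beta_N)\in\mathbb L$ at bounded distance from $\sqrt N(0,\alpha,\beta)$. For infinitely many $N$, conditional independence gives
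$$p_N(y_N)\,p_N(y_N+(0,\alpha_N,\beta_N))=p_N(y_N+(0,\alpha_N,0))\,p_N(y_N+(0,0,\beta_N)).$$
The left side is positive for large $N$, so both points on the right then lie in $Na+\mathbb L$. In the limit we find that $(0,\alpha,0)$ and $(0,0,\beta)$ lie in $W$, and that
$$\varphi(0,0,0)\,\varphi(0,\alpha,\beta)=\varphi(0,\alpha,0)\,\varphi(0,0,\beta).$$
So the last two coordinates of the Gaussian vector are independent given that its $Z$-coordinates vanish. Their conditional covariance is $\kappa(e,f\mid Z)$, which is therefore zero. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~2:}

\smallskip\noindent
{\bf 1. Sufficiency.} Fix $N$ and a possible value $z=(z_d)_{d\in Z}$ of $Y_N(Z)$. For $x\in(0,1)^{A\cup B}$ put
$$\Phi(x)=\mathbb E\Bigl[\mathbf 1_{\{Y_N(Z)=z\}}\prod_{g\in A\cup B}x_g^{Y_N(g)}\Bigr].$$
Give each $g\in A\cup B$ the weight $x_g\pi_g$ in place of $\pi_g$, and let $M(s,t)$ be the resulting total weight of the walks in $\C-Z$ from $s$ to $t$.

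\smallskip
(a) We first write $\Phi$ as a permanent. Make $z_d$ labelled copies of each $d\in Z$. Each copy provides an \emph{arrival} located at $\tl(d)$ and a \emph{departure} located at $\hd(d)$. Add $N$ labelled departures at $w_0$ and $N$ labelled arrivals at $w_\infty$. Let $\mathbf M$ be the square matrix whose rows are the departures, whose columns are the arrivals, and whose entries are the values of $M$ at their locations.

The permanent of $\mathbf M$ is the total weight of all ways to match departures with arrivals and to join each matched pair by a walk in $\C-Z$. Joining these walks through the copies of the edges of $Z$ produces $N$ routes. Any copy not used by the routes would lie on a closed walk, which the hypothesis on $Z$ excludes. Conversely, each ordered $N$-tuple of routes with counts $z$ arises once for each labelling of its traversals of $Z$ and of its final arrivals. Hence
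$$\Phi(x)=\frac1{N!}\prod_{d\in Z}\frac{\pi_d^{z_d}}{z_d!}\ \operatorname{per}\mathbf M .$$

\smallskip
(b) Fix $e\in A$ and $f\in B$. By the symmetry noted after Definition~6 we may assume, exchanging $e$ and $f$ if necessary, that the separating vertex has the form $\fw w$. Let $U$ be the set of $u\in V$ such that $\bw u$ can be reached from $S(e)$ without using $\fw w$. Then $\tl(e)\in U$, $\hd(f)\notin U$, and no edge of $\C-Z$ enters $U$ from outside. It follows that a walk of $\C-Z$ ending in $U$ does not use $f$, and that one starting outside $U$ does not use $e$. We also have the following property.
\begin{quote}
$(*)$ Every walk of $\C-Z$ which starts at $\hd(e)$ or at an entry in $U$, and ends at $\tl(f)$ or at an exit outside $U$, passes through $w$.
\end{quote}
Indeed, if such a walk from $s$ to $t$ avoided $w$, then $\fw s$, and hence $\fw t$, could be reached from $S(e)$ without using $\fw w$. This is impossible for $t=\tl(f)$. For an exit $t$, the edge $\fw t\to\bw t$ would put $t$ in $U$.

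Now let $s\in U$ be an entry and $t\notin U$ an exit. By $(*)$ every walk from $s$ to $t$ in $\C-Z$ visits $w$. If $w\in U$, split the walk at its last visit to $w$. The first part ends in $U$, so it avoids $f$. The second part avoids $e$, since by $(*)$ a traversal of $e$ would be followed by another visit to $w$. If $w\notin U$, split the walk at its first visit to $w$. The second part starts outside $U$, so it avoids $e$, and the first part avoids $f$ by $(*)$. In either case the two parts can be chosen separately. So $M(s,t)=a_sb_t$, where $a_s$ does not involve $x_f$ and $b_t$ does not involve $x_e$.

\smallskip
(c) List first the rows and columns located in $U$. Then
$$\mathbf M=\begin{pmatrix}\mathbf M_1&ab^T\\0&\mathbf M_2\end{pmatrix},$$
where $\mathbf M_1$ and $a$ do not involve $x_f$, while $\mathbf M_2$ and $b$ do not involve $x_e$. Let $k$ be the number of rows of $\mathbf M_1$ minus its number of columns. Every non-zero term of the permanent takes exactly $k$ entries from the block $ab^T$. Therefore
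$$\operatorname{per}\mathbf M=k!\,\Bigl(\sum_{|I|=k}\operatorname{per}\mathbf M_1^{I}\prod_{i\in I}a_i\Bigr)\Bigl(\sum_{|J|=k}\operatorname{per}\mathbf M_2^{J}\prod_{j\in J}b_j\Bigr),$$
where $\mathbf M_1^I$ is $\mathbf M_1$ without the rows $I$, and $\mathbf M_2^J$ is $\mathbf M_2$ without the columns $J$.

Thus $\partial^2\log\Phi/\partial x_e\partial x_f=0$ throughout $(0,1)^{A\cup B}$, for every $e\in A$ and $f\in B$. So $\Phi$ is the product of a function of $(x_g)_{g\in A}$ and a function of $(x_g)_{g\in B}$. Since $\Phi$ is proportional to the conditional generating function, this proves part~(i).

\bigskip\noindent
{\bf 2. Necessity.} Suppose that $e$ and $f$ are not separated. There are six steps.

\noindent(a) We express $\kappa(e,f\mid Z)$ as a rational function of the expected counts.

\noindent(b) We turn two disjoint paths of $\mathcal R_Z$ into a cycle through $e$ and $f$.

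\noindent(c) We attach paths to this cycle at the places where it changes direction.

\noindent(d) We prove a positivity property of the rest of the graph.

\noindent(e) We deduce that the rational function is not identically zero.

\noindent(f) We return to finite cohorts.

\medskip
(a) Add an edge $r$ from $w_\infty$ to $w_0$, and put $Z^*=Z\cup\{r\}$. The entries are now the heads of the edges of $Z^*$, and the exits are their tails. Form the \emph{split graph} $\mathcal S$, which has two \emph{nodes} $w^-,w^+$ for each $w\in V$. Its arcs are a \emph{link} from $w^-$ to $w^+$ for each $w$, also denoted $w$, and an \emph{edge} from $\tl(g)^+$ to $\hd(g)^-$ for each $g\in E\cup\{r\}$, also denoted $g$. This graph is bipartite.

A \emph{flow} is a real vector indexed by the arcs of $\mathcal S$, with inflow equal to outflow at each node. Negative values are allowed. Let $\mathcal N$ be the affine space of flows with value $1$ on $r$. Let $F_0$ and $F$ be the spaces of flows vanishing on $r$ and on $Z^*$ respectively.

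The numbers of traversals and visits made by one route define an element of $\mathcal N$. So their expectations form a positive flow $n\in\mathcal N$, and $\pi_g=n_g/n_{\tl(g)}$. Conversely, this formula turns any positive $n\in\mathcal N$ into a compatible distribution. The expected flow of that distribution is $n$, because the equations
$$n_w=\mathbf 1_{\{w=w_0\}}+\sum_{g\in E:\,\hd(g)=w}\pi_g\,n_{\tl(g)}\qquad(w\in V)$$
have a unique solution for an absorbing chain. Compatible distributions thus correspond, rationally in both directions, to the positive flows, which form an open subset of $\mathcal N$.

For $\delta\in F_0$, the derivative at $\varepsilon=0$ of the log-probability of the route under the flow $n+\varepsilon\delta$ is
$$\sigma_\delta=\sum_{g\in E}Y(g)\Bigl(\frac{\delta_g}{n_g}-\frac{\delta_{\tl(g)}}{n_{\tl(g)}}\Bigr).$$
Differentiate the identities $\mathbb E\,1=1$ and $\mathbb E\,Y(g)=n_g+\varepsilon\delta_g$ term by term, as the geometric tail of the route length permits. This gives $\mathbb E\,\sigma_\delta=0$ and $\operatorname{Cov}(Y(g),\sigma_\delta)=\delta_g$. Consequently
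\begin{equation}
\operatorname{Var}\sigma_\delta=Q_n(\delta):=\sum_{g\in E}\frac{\delta_g^2}{n_g}-\sum_{w\in V}\frac{\delta_w^2}{n_w}.
\end{equation}

The centred flow of a route lies in $F_0$, so the centred counts span a space of random variables of dimension at most $\dim F_0$. The map $\delta\mapsto\sigma_\delta$ takes values in this space and is injective by the covariance formula, so it is onto. The same formula shows that $\sigma_\delta$ is uncorrelated with $Y(Z)$ exactly when $\delta\in F$. Hence the residuals of $Y(e)$ and $Y(f)$ are their orthogonal projections on $\{\sigma_\delta:\delta\in F\}$.

Take a basis $(\gamma_i)$ of $F$, write $\mathbf Q_n$ for the matrix of $Q_n$ in this basis, and put $\ell_g=(\gamma_i(g))_i$. For positive $n$ the matrix $\mathbf Q_n$ is positive definite, and
\begin{equation}
\kappa(e,f\mid Z)=\ell_e^T\mathbf Q_n^{-1}\ell_f=\frac{\tau(n)}{\det\mathbf Q_n},\qquad \tau(n):=\ell_e^T\operatorname{adj}(\mathbf Q_n)\,\ell_f .
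\end{equation}
The function $\tau$ is rational on $\mathcal N$, and is defined wherever no coordinate of $n$ vanishes. To prove that $\kappa\neq0$ for almost every distribution, it is enough to find one such $n$ with $\tau(n)\ne0$. This flow need not be positive.

\medskip
(b) By Menger's theorem, $\mathcal R_Z$ has two disjoint paths from $S(e)$ to $T(f)$. Both vertices of $S(e)$ are starting points and both vertices of $T(f)$ are end points. So the paths never enter $S(e)$ or leave $T(f)$, and in particular they use no copy of $e$ or $f$. Let $I$ be the set of entries $s$ for which they use the edge $\bw s\to\fw s$, and $O$ the set of exits $t$ for which they use $\fw t\to\bw t$. Then $\hd(e),\hd(f)\notin I$ and $\tl(e),\tl(f)\notin O$.

The maximal forward stretches of the two paths are disjoint paths of $\C-Z$ from $I\cup\{\hd(e)\}$ to $O\cup\{\tl(f)\}$. The maximal backward stretches, read in the direction of $\C$, are disjoint paths from $I\cup\{\hd(f)\}$ to $O\cup\{\tl(e)\}$. We encode these two families as matchings and superpose them, a standard device in matching theory~\cite{LP}.

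Let $P_1$ consist of the edges on the forward stretches, together with the links of all vertices on no forward stretch. Define $P_2$ in the same way from the backward stretches. Both are matchings of $\mathcal S-Z^*$. With $\Omega=\{s^-:s\in I\}\cup\{t^+:t\in O\}$, the nodes which they leave uncovered are exactly
$$\Omega\cup\{\hd(e)^-,\tl(f)^+\}\quad\text{for }P_1,\qquad \Omega\cup\{\hd(f)^-,\tl(e)^+\}\quad\text{for }P_2 .$$

Ignore directions and superpose $P_1$, $P_2$, $e$ and $f$, keeping two copies of any arc in $P_1\cap P_2$. Nodes in $\Omega$ have degree zero and all other nodes have degree two. So we obtain disjoint cycles, with each doubled arc forming a cycle by itself. Let $\Gamma$ be the cycle containing $e$. If $\Gamma$ did not contain $f$, then $P_1$ would pair off all its nodes except $\hd(e)^-$. This is impossible, since cycles in a bipartite graph are even.

Thus $\Gamma$ is an undirected cycle of $\mathcal S-Z^*$ through $e$ and $f$. The arcs of $P_1$ outside $\Gamma$ form a perfect matching $P$ of the nodes outside $\Gamma$ and $\Omega$.

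\medskip
(c) Let $w$ be a vertex whose link is not in $\Gamma$. Call $w$ a \emph{collider} if $w^-$ lies on $\Gamma$, and a \emph{fork} if $w^+$ lies on $\Gamma$. A vertex may be both. Consider directed paths of $\mathcal S-Z^*$ which begin and end with links, use no arc of $\Gamma$, and have no inner node on $\Gamma$. A single link is allowed. Such a path, from $u^-$ to $v^+$, is called
\begin{itemize}
\item a \emph{chord} if $u$ is a collider and $v$ is a fork;
\item an \emph{outlet} if $u$ is a collider, $v$ is an exit and $v^+$ is not on $\Gamma$;
\item an \emph{inlet} if $v$ is a fork, $u$ is an entry and $u^-$ is not on $\Gamma$.
\end{itemize}
We claim that there is a family of disjoint chords, outlets and inlets in which every collider starts a path and every fork ends one.

Take all links outside $\Gamma$, together with the edges in $P$. At most one of these arcs enters any node and at most one leaves it, and the edges in $P$ do not touch $\Gamma$. So for each collider $u$, the component containing $u^-$ is a directed path which starts there and has no inner node on $\Gamma$. It ends at a node $v^+$, since every edge in $P$ is followed by a link outside $\Gamma$. The link $v$ is not in $P$, because $v^-$ either lies on $\Gamma$ or is covered by an edge in $P$. As the path stops at $v^+$, this node is not covered by $P$ at all. So it lies on $\Gamma$ or in $\Omega$, and the path is a chord or an outlet. The same argument, run backwards from each fork, proves the claim.

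Among all such families choose one with the largest number $k$ of chords. Let $K$ be the union of $\Gamma$ and these chords. Call a vertex \emph{free} if its link is not in $K$. For a free vertex $w$, the node $w^-$ is in $K$ only if $w$ is a collider, and $w^+$ is in $K$ only if $w$ is a fork. Let $H$ be the subgraph of $\C-Z$ formed by the free vertices and by those edges which have neither end node in $K$. The outlets give disjoint paths in $H$ from all the free colliders to exits. The inlets give disjoint paths in $H$ from entries to all the free forks.

There is no walk in $H$ from a free collider to a free fork. If there were, we could take a shortest path in $H$ from a vertex of an outlet to a vertex of an inlet. Its inner vertices lie on no outlet or inlet. Together with the initial part of that outlet and the final part of that inlet, it gives a chord which can replace both. This contradicts the choice of $k$.

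Let $D$ be the set of vertices which can be reached in $H$ from the free colliders, and let $D'$ be the set of the other free vertices. The outlets lie in $D$ and the inlets in $D'$. Moreover $w^+\notin K$ for $w\in D$, and $w^-\notin K$ for $w\in D'$. Every edge from $D$ to $D'$ belongs to $Z^*$, since otherwise it would be in $H$.

\medskip
(d) Consider the square submatrix of $G_H$ from the free colliders to the ends of the outlets, and the one from the starts of the inlets to the free forks. By Lemma~1 we can fix a compatible distribution, with flow $n$, for which both are non-singular. Let $Q^K$ be the sum of those terms of $Q_n$ in~(1) which belong to arcs outside $K$. We claim that for $\delta\in F$,
\begin{equation}
Q^K(\delta)\ge0,\quad\text{with equality only if $\delta$ vanishes outside }K.
\end{equation}

Let $g$ range over $E\cup\{r\}$, and let $E'$ be the set of edges outside $K$ whose tail is not in $D$ and whose head is not in $D'$. Then
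\begin{align}
Q^K(\delta)={}&\sum_{w\in D}\ \sum_{g:\,\tl(g)=w}n_g\Bigl(\frac{\delta_g}{n_g}-\frac{\delta_w}{n_w}\Bigr)^2\nonumber\\
&+\sum_{w\in D'}\ \sum_{g:\,\hd(g)=w}n_g\Bigl(\frac{\delta_g}{n_g}-\frac{\delta_w}{n_w}\Bigr)^2+\sum_{g\in E'}\frac{\delta_g^2}{n_g}.
\end{align}
To see this, note that since $n$ and $\delta$ are flows, each inner sum equals $\sum_g\delta_g^2/n_g-\delta_w^2/n_w$. The edges appearing in~(4) are exactly those outside $K$. An edge appears twice only if it runs from $D$ to $D'$, and then $\delta_g=0$. This proves~(4), and with it the inequality in~(3).

Suppose now that every square in~(4) vanishes. Let $w\in D$ be a vertex which is not a collider. An edge entering $w$ lies in $E'$, or lies in $Z^*$, or is an edge of $H$ with tail in $D$. In the first two cases $\delta_g=0$, and in the third $\delta_g=\pi_g\delta_{\tl(g)}$. The sum of these values is $\delta_w$. No edge of $H$ enters a collider, so solving these linear equations gives
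$$\delta_w=\sum_{u\text{ a free collider}}\delta_u\,G_H(u,w)\qquad(w\in D).$$
If $w\in D$ is an exit, some edge of $Z^*$ leaves it, and the corresponding square forces $\delta_w=0$. This applies at the ends of all the outlets. By non-singularity $\delta_u=0$ for every free collider $u$, and so $\delta_w=0$ throughout $D$.

Similarly, let $w\in D'$ be a vertex which is not a fork. An edge leaving $w$ has $\delta_g=0$ unless it is an edge of $H$ with head in $D'$, in which case $\delta_g/n_w=\pi_g\,\delta_{\hd(g)}/n_{\hd(g)}$. No edge of $H$ leaves a fork, and walks of $H$ which end at a free fork stay in $D'$. So
$$\frac{\delta_w}{n_w}=\sum_{v\text{ a free fork}}G_H(w,v)\,\frac{\delta_v}{n_v}\qquad(w\in D').$$
The left side vanishes at every entry in $D'$, and hence at the starts of the inlets. Non-singularity gives $\delta_w=0$ throughout $D'$. Returning to~(4), we get $\delta_g=0$ for every edge outside $K$. This proves~(3).

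\medskip
(e) Let $\gamma_0$ be a unit flow round $\Gamma$, so that $\gamma_0$ is $\pm1$ on $\Gamma$ and zero elsewhere. For $1\le i\le k$, let $\gamma_i$ send one unit along the $i$th chord and return it along $\Gamma$. These flows form a basis of the flows supported on $K$. Extend them to a basis $\gamma_0,\dots,\gamma_m$ of $F$, and use this basis in~(2). By~(3), the matrix $\mathbf Q^K$ of $Q^K$ on the span of $\gamma_{k+1},\dots,\gamma_m$ is positive definite. An empty matrix is given determinant one.

For $x,y>0$ put
$$n(x,y)=n+x\gamma_0+y(\gamma_1+\dots+\gamma_k)\in\mathcal N .$$
For fixed $y$ and large $x$, no coordinate of this flow is zero. As $x\to\infty$ the terms of~(1) belonging to $\Gamma$ tend to zero, and the other terms do not change. Since $\gamma_0$ is supported on $\Gamma$,
$$\mathbf Q_{n(x,y)}\longrightarrow\begin{pmatrix}0&0\\0&\mathbf R(y)\end{pmatrix},$$
where $\mathbf R(y)$ is indexed by $1,\dots,m$. Taking adjugates,
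\begin{equation}
\tau(n(x,y))\longrightarrow\gamma_0(e)\gamma_0(f)\det\mathbf R(y)=\pm\det\mathbf R(y).
\end{equation}

The matrix $\mathbf R(y)$ is made up of $Q^K$ and the terms belonging to the chords. The latter are $O(1/y)$ as $y\to\infty$. Outside $\Gamma$, the flow $\gamma_i$ with $1\le i\le k$ is supported on the $i$th chord. So the leading $k\times k$ block of $\mathbf R(y)$ is diagonal. A chord has one more link than it has edges, so the $i$th diagonal entry is
$$\sum_{\text{edges $g$ of chord }i}\frac1{n_g+y}\ -\sum_{\text{links $w$ of chord }i}\frac1{n_w+y}\ =\ -\frac1y+O(y^{-2}).$$
Thus, with $\mathbf I_k$ the identity matrix,
$$\mathbf R(y)=\begin{pmatrix}-y^{-1}\mathbf I_k+O(y^{-2})&O(y^{-1})\\O(y^{-1})&\mathbf Q^K+O(y^{-1})\end{pmatrix}.$$
Multiplying the first $k$ rows by $y$ shows that $y^k\det\mathbf R(y)\to(-1)^k\det\mathbf Q^K\ne0$. Choose $y$ large and then $x$ large. By~(5), $\tau(n(x,y))\ne0$. By step~(a), $\kappa(e,f\mid Z)\ne0$ for almost every compatible distribution.

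\medskip
(f) Fix one distribution with $\kappa(e,f\mid Z)\ne0$. By Lemma~2 there is an $N_0$ such that, under this distribution, $Y_N(e)\amalg Y_N(f)\mid Y_N(Z)$ fails for every $N\ge N_0$. For each such $N$ there is therefore a value $z$ for which the table
$$\bigl(p(Y_N(e)=i,\ Y_N(f)=j,\ Y_N(Z)=z)\bigr)_{i,j}$$
has a non-zero $2\times2$ minor. Each entry of the table is a polynomial in the edge probabilities and the walk sums of $\C-(Z\cup\{e,f\})$. So the minor is a rational function of $\pi$, and vanishes only on a null set. The union of these null sets over $N\ge N_0$ is null. Since $Y_N(e)$ and $Y_N(f)$ are coordinates of $Y_N(A)$ and $Y_N(B)$, part~(ii) follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary~1:}

\smallskip\noindent
In an acyclic graph the hypothesis on $Z$ in Theorem~2(i) always holds, so the two parts of the theorem give the equivalence. The graph $\mathcal R_Z$ has $O(|E|)$ vertices and edges. For each pair $e,f$, two searches for an augmenting path with unit vertex capacities decide whether there are two disjoint paths from $S(e)$ to $T(f)$. Each search takes time $O(|E|)$. \hfill$\square$

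\bigskip
\noindent{\bf Proof of Corollary~2:}

\smallskip\noindent
Statement (a) implies (b) by taking coordinates, and (b) implies (c) by Lemma~2. If (c) holds, then every pair $e\in A$, $f\in B$ is separated by Theorem~2(ii), and (a) follows from Theorem~2(i). \hfill$\square$

\end{document}
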